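# UNIQUE ERGODICITY OF SMALL-STEP SCHEMES WITH BOUNDED RANDOM INCREMENTS FOR ELLIPTIC DISSIPATIVE STOCHASTIC DIFFERENTIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We discretize with step $h$ a stochastic differential equation on $\mathbb R^d$. Its coefficients are smooth with bounded derivatives, its diffusion matrix is bounded and uniformly elliptic, and its drift is dissipative at infinity. The Brownian increments are replaced by bounded random variables, which may take only finitely many values.

We prove that, for all small $h$, the Euler and Milshtein schemes and Talay's second-order scheme have a unique invariant law. They converge to it from every starting point, in Wasserstein distance, at an exponential rate independent of $h$. The noise may depend on the state, and nothing is assumed about contractivity or Lyapunov exponents. The proof rests on a property of the exact flow: it contracts volume transversally to every proper invariant subbundle.

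## 1 Introduction

Let $W$ be an $r$-dimensional Wiener process, and let $\mu$ be the invariant law of the system in $\mathbb R^d$
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t. \tag{1}$$
Talay [25] approximates $\int f\,d\mu$ by averaging $f$ along one trajectory of a scheme. His schemes may be driven by a three-point law, and his error estimate (Theorem 3.3 there) assumes that the scheme is ergodic. He proves ergodicity for Gaussian increments. For the three-point law he gives an example of a chain trapped in a lattice, but its drift is discontinuous and its step is fixed.

This leaves a question. *Under the hypotheses of [25], can discrete increments destroy ergodicity for arbitrarily small steps?* We show that they cannot.

Earlier work that we know of follows three directions.

- Ergodicity of schemes without global contractivity is obtained by minorization or coupling [19, 10, 1]. These arguments use the density of the increments. With finitely valued increments, the laws at a given time of chains started at two points are typically mutually singular.
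- Mattingly, Stuart and Tretyakov [20] allow discrete increments and show, on the torus, that every invariant law is close to $\mu$. Cheng, Yin, Bartlett and Jordan [8] prove Wasserstein convergence up to an error depending on $h$. Neither result gives uniqueness.
- Stationary measures of random diffeomorphisms have been studied under expansion hypotheses [6, 9, 5]. The closest result is due to Bénard and Zhang [4]. On closed manifolds, near the volume-preserving regime and under gap and pinching conditions, they obtain a unique atomless stationary measure. They also obtain equidistribution, without a rate, from points with infinite orbit.

We borrow from [3, 4] the plan of first proving that the law has large dimension and then using a spectral gap. Here, however, no dynamical hypothesis is available and the flow need not be close to preserving volume. The contraction that we need is deduced from the topology of $\mathbb R^d$. The gain of dimension comes from an entropy inequality which also applies to atomic laws, and this yields the rate.

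Section 2 defines the schemes and Section 3 states the results. Section 4 collects preliminary estimates, and Sections 5 to 7 contain the proofs.

## 2 Discretization schemes

### 2.1 Notations and definitions

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\sigma_j$ for the columns of $\sigma$, and $A^{-*}$ for the inverse transpose of a matrix $A$.

A scheme is a chain $\overline X^h_{p+1}=\Phi_{p+1}(\overline X^h_p)$, where the $\Phi_p$ are independent copies of a random map
$$\Phi(x)=x+\sqrt h\,\sigma(x)U+h\,b(x)+h\,R_h(x).$$
The vector $U$ and the smooth field $R_h$ are random and may depend on each other.

**Definition.** The scheme is *admissible* if, with constants independent of $h$:

- (S1) $|U|\le C$, $EU=0$ and $EUU^*=\mathrm{Id}$;
- (S2) $|D^kR_h(x)|\le C_k(1+\sqrt h\,|x|)$ for all $k\ge0$;
- (S3) $ER_h\to0$ locally uniformly as $h\to0$.

### 2.2 Examples of admissible schemes

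The Euler scheme has $R_h=0$. The schemes (8) and (9) of [25], namely Milshtein's scheme and the second-order scheme, have respectively
$$R_h=\sum_{j,k}\partial\sigma_j\,\sigma_kS^{kj}$$
and
$$R_h=\sum_{j,k}\partial\sigma_j\,\sigma_kS^{kj}+\frac{\sqrt h}2\sum_j(\partial b\,\sigma_j+\partial\sigma_j\,b+A_j)U^j+\frac h2Lb.$$
Here $L$ is the generator of (1), $A_j=\frac12\sum_{k,l}(\sigma\sigma^*)_{kl}\partial_{kl}\sigma_j$, and the $S^{kj}$ are centred and are bounded when $U$ is. Under (H1) below, all three schemes are admissible whenever (S1) holds. This includes the law with masses $\frac16,\frac23,\frac16$ at $-\sqrt3,0,\sqrt3$.

### 2.3 A non-ergodic situation: one example

On the cylinder $\mathbb R\times(\mathbb R/\mathbb Z)$ consider $dX=-X\,dt+dW^1$, $d\theta=dW^2$. This diffusion is elliptic and exponentially ergodic. With the three-point law and $h=1/(3m^2)$, the Euler scheme conserves $m\theta$ modulo $1$. It therefore has infinitely many invariant laws for arbitrarily small steps. Ellipticity, recurrence and consistency are thus not enough, and a proof must use something global about $\mathbb R^d$.

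## 3 Main Results

### 3.1 Hypotheses

The hypotheses are those of [25].

- (H1) $b$ and $\sigma$ are smooth, their derivatives of every order $\ge1$ are bounded, and $\sigma$ is bounded.
- (H2) $\sigma\sigma^*\ge\alpha\,\mathrm{Id}$ for some $\alpha>0$.
- (H3) $x\cdot b(x)\le-\beta|x|^2$ outside a compact set, for some $\beta>0$.

We use two classical consequences. The law $\mu$ has a continuous positive density $\rho$. The law of $X_t(x)$ tends to $\mu$ in total variation, locally uniformly in $x$.

### 3.2 Statement of the Theorems

**Theorem 3.1** *Assume (H1)–(H3) and let the scheme be admissible. There are $h_0,C,\gamma>0$ such that, for $0<h\le h_0$, the scheme has a unique invariant probability $\overline\mu^h$, and*
$$W_1\big(\mathrm{law}\,\overline X^h_p(x),\overline\mu^h\big)\le C\langle x\rangle e^{-\gamma ph}\qquad(x\in\mathbb R^d,\ p\ge0).$$

**Corollary 3.2** *Under the same assumptions, let $0<h\le h_0$ and $e_N=\frac1N\sum_{p=1}^Nf(\overline X_p^h(x))-\overline\mu^h(f)$.*

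1. *For every $x$ and every continuous $f$, $e_N\to0$ a.s.*
2. *For Lipschitz $f$, $Ee_N^2\le C\langle x\rangle^2\mathrm{Lip}(f)^2/(Nh)$, and $\sqrt N e_N$ converges in law to a centred, possibly degenerate, Gaussian variable.*
3. *Given $d'<d$, for all sufficiently small $h$ the law $\overline\mu^h$ vanishes on sets of Hausdorff dimension less than $d'$.*

By (1), the ergodicity assumption in [25, Theorem 3.3] holds automatically for the schemes (8) and (9) with bounded increments and small step. By (3), $\overline\mu^h$ has no atom for small $h$. So Theorem 3.1 cannot hold in total variation when $\Phi$ takes finitely many values.

The key result concerns the stochastic flow $F_t$ of (1). A smooth subbundle $V$ of the tangent bundle $\mathcal T$ of $\mathbb R^d$ is *invariant* if $DF_1(x)V_x=V_{F_1(x)}$ for all $x$, almost surely. If $Q$ is an invariant subbundle or a quotient of two such, with its Euclidean metric, put
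$$\deg Q=\int E\log\big|\det(DF_1(x)|_Q)\big|\,\mu(dx).$$

**Theorem 3.3** *Assume (H1)–(H3).*

1. *Every invariant subbundle $V\ne\mathcal T$ satisfies $\deg(\mathcal T/V)<0$.*
2. *There is $c_1>0$ such that $P(|DF_n(x)^{-*}\xi|\ge e^{c_1n})\to1$ as $n\to\infty$, uniformly for $|\xi|=1$ and $x$ in compact sets.*

The second assertion is a form of coexpansion on average, which is a hypothesis in [9].

## 4 Preliminary estimates

Throughout, $h$ is small and constants do not depend on $h$.

### 4.1 Truncation

By (H3), $|x+hb(x)|\le(1-\beta h/2)|x|+Ch$, and the same holds with $\langle\cdot\rangle$ in place of $|\cdot|$. Hence, with $a=\beta/8$ and a suitable $r_0$,
$$|\Phi(x)|\le\max\big(e^{-ah}|x|,\ r_0h^{-1/2}\big). \tag{2}$$
Taylor's formula gives $\langle\Phi(x)\rangle\le e^{-ah}\langle x\rangle+\sqrt h\,\zeta+Ch$, with $\zeta$ bounded and centred. Iterating and using Azuma's inequality, we get
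$$\langle\overline X_p^h(x)\rangle\le e^{-aph}\langle x\rangle+Z,\qquad Ee^{qZ}\le C_q\quad\text{for all }q>0, \tag{3}$$
uniformly in $x$ and $p$.

Multiply $R_h(x)$ by $\chi(\sqrt h\,x)$, where $\chi$ is a cutoff equal to $1$ on $B(0,r_0)$. This preserves (2) and (3), and does not change the chain in the absorbing ball $B(0,r_0h^{-1/2})$. **Until Section 6.3 we work with this truncated scheme.** Then $R_h$ is bounded with all its derivatives, and $\Phi$ is a diffeomorphism.

### 4.2 The discrete flow

Let $F_t^h$ be the composition of the first $\lfloor t/h\rfloor$ maps, and let $F^0_t=F_t$. We give $\mathrm{Diff}(\mathbb R^d)$ the topology of $C^\infty_{loc}$ convergence of maps and their inverses. Put $\pi(x)=e^{-\langle x\rangle}$, and write $\pi(S)=\int_S\pi$. For a diffeomorphism $F$ define
$$w(y)=\frac{\pi(F^{-1}y)\,|\det D(F^{-1})(y)|}{\pi(y)},\qquad\widetilde w(y)=w(y)\big(1+|DF(F^{-1}y)|^2\big).$$

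**Lemma 4.1** *Let $F=F^h_t$, with $h\ge0$ small.*

*(a) For $k,q\ge1$, the $L^q$ norms of $D^kF(x)$, $D^k(F^{-1})(x)$, $DF(x)^{-1}$ and $D(F^{-1})(x)^{-1}$ are at most $Ce^{Ct}$, uniformly in $x$.*

*(b) For fixed $t$, the laws of the $F_t^h$ are tight, and $F_t^h\to F_t$ in law as $h\to0$.*

*(c) For fixed $t\ge1$ and $q\ge1$, $E\widetilde w(y)^q$ is bounded and tends to $0$ as $|y|\to\infty$, uniformly in $h$.*

**Proof.** Let $h>0$ and $z=(\mathrm{id}+hb)^{-1}(y)$. Then
$$\Phi^{-1}(y)=z-\sqrt h\,\sigma(z)U+O(h).$$
For $k\ge1$, the $k$-th derivative of $\Phi^{-1}-\mathrm{id}$ at $y$ is $-\sqrt hD^k\sigma(z)U+O(h)$. So all derivatives of $\Phi^{\pm1}-\mathrm{id}$ are of the form $\sqrt h\,(\text{bounded and centred})+O(h)$. The same is true of $D(\Phi^{\pm1})^{-1}-\mathrm{Id}$. The inequalities of Burkholder and Gronwall give (a), by induction on $k$.

Also $\langle\Phi^{-1}y\rangle\ge e^{ah}\langle y\rangle+\sqrt h\,\zeta'-Ch$, with $\zeta'$ bounded and centred. For fixed $t\ge1$ this gives $\langle F^{-1}y\rangle\ge e^{a/2}\langle y\rangle-Z'$, where all exponential moments of $Z'$ are uniformly bounded. Together with (a), this proves (c).

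Tightness follows from (a), (3) and Sobolev's imbedding. The motion of any finite set of points converges in law to that of the flow, by the diffusion approximation theorem [23, §11.2]. This proves (b). The bounds for $h=0$ follow by Fatou's lemma. $\square$

We record two consequences, for a fixed time $t\ge1$. Given $\varepsilon>0$, there are $R$ and a compact set $\mathcal K\subset\mathrm{Diff}(\mathbb R^d)$ such that
$$E\big[\widetilde w(y);\ F\notin\mathcal K\text{ or }|F^{-1}y|>R\big]\le\varepsilon\quad\text{for all }y,h. \tag{4}$$
For bounded continuous $k$,
$$E[w(y)k(F^{-1}y)]\longrightarrow\mathcal L_t(k\pi)(y)/\pi(y)\quad\text{uniformly in }y\text{ as }h\to0, \tag{5}$$
where $\mathcal L_t$ is the semigroup of (1) acting on densities.

**Lemma 4.2** *There is $C_0$ such that $\mathcal L_n\pi\le C_0\pi$ for all integers $n\ge0$. Moreover $\rho\le C\pi$.*

**Proof.** By (c), $\mathcal L_1\pi\le\pi/2$ outside a ball $B$, and so $\mathcal L_1\pi\le\pi/2+C\rho$ everywhere. Iteration gives $\mathcal L_n\pi\le\pi+2C\rho$, which is at most $C_0\pi$ on $B$ for some $C_0\ge1$. Outside $B$, induction gives $\mathcal L_{n+1}\pi\le C_0\mathcal L_1\pi\le C_0\pi$. Letting $n\to\infty$ gives the bound on $\rho$. $\square$

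### 4.3 Karcher means

Positive definite forms carry the distance $\mathrm{dist}(G,H)=|\log(G^{-1/2}HG^{-1/2})|_{HS}$, which has nonpositive curvature. The *Karcher mean* of a random form $H$ is the unique minimizer $G$ of $E\,\mathrm{dist}(G,H)^2$. It is characterized by
$$E\log(G^{-1/2}HG^{-1/2})=0, \tag{6}$$
and it is $1$-Lipschitz in the law of $H$ for the distance $W_1$ (see [24]). By (6), the Karcher mean of $H\otimes H$ is $G\otimes G$.

For a quotient $Q$ of the underlying Euclidean space, let $H_Q$ be the quotient form. Then
$$E\log\det H_Q\le\log\det G_Q\le\dim Q\cdot\log\|G\|. \tag{7}$$
To see the first inequality, take coordinates in which $G=\mathrm{Id}$. Then $H_Q^{-1}$ is the compression of $H^{-1}$ to a fixed subspace. If $(e_i)$ is an orthonormal eigenbasis of this compression, Jensen's inequality gives
$$-\log\det H_Q=\sum_i\log(H^{-1}e_i\cdot e_i)\ge-\sum_i(\log H)e_i\cdot e_i.$$
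The right side is minus the trace of $\log H$ on the fixed subspace, so it has mean zero.

## 5 Proof of Theorem 3.3

**Preliminaries**

1. If $Y,Y'$ have the same law and $(Y'-Y)^+$ is integrable, then $Y'-Y$ is integrable with mean zero: truncate both variables and use monotone convergence. Hence a degree does not depend on the metric, provided the logarithmic Jacobians are integrable. Degrees are additive in exact sequences. They are sums of Lyapunov exponents, so they take finitely many values.

2. Let $\Gamma$ be the smallest closed group of $C^1$ diffeomorphisms which contains $F_1$ almost surely, and let $b_0$ be the Stratonovich drift. By the support theorem for flows [18, §5.7], $\Gamma$ contains the time-one maps of $\dot x=b_0(x)+\sigma(x)u(t)$ for piecewise constant $u$. It therefore contains the time-one map $e^{b_0}$ of $b_0$. Using controls concentrated on a short interval, we see that it also contains $e^{\sigma v}$ for all $v\in\mathbb R^r$. By (H2), $\Gamma$ acts transitively.

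3. *A measurable field of subspaces $V$ which is invariant almost everywhere agrees almost everywhere with a smooth $\Gamma$-invariant subbundle.* Indeed, the diffeomorphisms preserving $V$ almost everywhere form a closed group, by Lusin's theorem, and this group contains $\Gamma$. By Fubini's theorem, for almost every $x$,
$$V_{e^{\sigma v}x}=De^{\sigma v}(x)V_x\quad\text{for almost every }v.$$
The map $v\mapsto e^{\sigma v}x$ is a submersion near $0$, locally uniformly in $x$. Restricting it to a suitable $d$-dimensional affine slice gives a smooth version of $V$ near any prescribed point.

**Plan of the proof.** We relate degrees to Karcher means, and then show that a counterexample would produce a foliation which cannot exist on $\mathbb R^d$. The optimal filtration below is modelled on Kempf's [17], and the integrability argument on Miyaoka's [21].

### 5.1 First Lemma

**Lemma 5.1** *Let $\mathcal E\neq0$ be an invariant subbundle. Let $G_n(x)$ be the Karcher mean of the form $H_n(x):v\mapsto|DF_n(x)v|^2$ on $\mathcal E_x$. There is an invariant $V\subsetneq\mathcal E$ such that, for almost every $x$,*
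$$\frac1n\log\|G_n(x)\|\longrightarrow\frac{2\deg(\mathcal E/V)}{\mathrm{rank}(\mathcal E/V)}.$$
*The left side is bounded uniformly in $n$ and $x$.*

**Proof.** By Lemma 4.1, $E\,\mathrm{dist}(\mathrm{Id},H_n)^q\le C_qn^q$. This gives the last assertion, and the uniform integrability used below.

*First step: weights.* A *weight* is a function $s(v)=\max\{s_i:v_i\ne0\}$, where the $v_i$ are coordinates in some basis, called adapted to $s$. Orthonormal adapted bases identify weights with symmetric matrices $S$. For $t\ge0$, the form $\sum e^{ts_i}v_i^2$ built on any adapted basis stays at bounded distance from $e^{tS}$.

Any two flags have a common adapted basis, hence so do any two weights $s,\lambda$. In such a basis,
$$\delta(s,\lambda):=\lim_{t\to\infty}\frac{\mathrm{dist}(e^{tS},e^{t\Lambda})}t=\Big(\sum_i(s_i-\lambda_i)^2\Big)^{1/2}. \tag{8}$$
Thus $\delta$ is invariant under linear isomorphisms. By convexity of the distance, the quotient in (8) is nondecreasing in $t$. Let $s''$ be the coordinatewise midpoint of $s,s'$ in a common adapted basis. The midpoint inequality of nonpositive curvature passes to the limit:
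$$\delta(s'',\lambda)^2\le\tfrac12\delta(s,\lambda)^2+\tfrac12\delta(s',\lambda)^2-\tfrac14\delta(s,s')^2. \tag{9}$$

*Second step: convergence.* We use the multiplicative ergodic theorem in the form of [15]. For almost every $x$, almost surely, $\lambda(v)=\lim\frac1n\log H_n(v)$ is a weight and $\mathrm{dist}(H_n,e^{n\Lambda})=o(n)$. Put $\Theta_x(s)=E\,\delta(s,\lambda)^2$.

Suppose that $\frac1n\log G_n(x)\to S$ along a subsequence. The monotonicity in (8) gives $\liminf\mathrm{dist}(G_n,H_n)/n\ge\delta(s,\lambda)$ along it. For any $S'$ we have
$$E\,\mathrm{dist}(G_n,H_n)^2\le E\,\mathrm{dist}(e^{nS'},H_n)^2=n^2\Theta_x(s')+o(n^2).$$
By Fatou's lemma, $s$ minimizes $\Theta_x$. By (9) the minimizer is unique. Call it $s_x$. The whole sequence converges to it, so it is measurable in $x$.

*Third step: invariance.* The Markov property gives
$$\Theta_x(s_x)=E\,\Theta_{F_1x}\big(s_x\circ DF_1(x)^{-1}\big)\ge E\,\Theta_{F_1x}(s_{F_1x}).$$
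Both ends are bounded and have the same $\mu$-integral. Uniqueness then forces $s_{F_1x}\circ DF_1(x)=s_x$ almost surely. So the largest value $m$ of $s_x$ is almost everywhere constant, and $V_x=\{s_x<m\}$ is an invariant subbundle.

Finally, vary the value $m$ while keeping the flag and the other values fixed. By (8), minimality gives $E\sum_{i:s_i=m}(m-\lambda_i)=0$. The sum $\sum_{i:s_i=m}\lambda_i$ is the growth rate of $\det H_n$ on $\mathcal E_x$ minus its growth rate on $V_x$. By the ergodic theorem it equals $2\deg(\mathcal E/V)$. $\square$

### 5.2 Second Lemma

**Lemma 5.2** *If $V\ne\mathcal T$ is invariant and integrable, then $\deg(\mathcal T/V)<0$.*

**Proof.** *First step: the space of leaves.* The fields $\sigma_j$ are complete, their flows preserve the foliation, and they span $\mathcal T$. Such a foliation is called transversally complete. For these foliations on a connected manifold, Molino's structure theorem [22] says the following.

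> The closures of the leaves are the fibres of a locally trivial fibration $q$ onto a manifold $M$. On a fibre $N$, the foliation has dense leaves and is a Lie foliation: it is the kernel of a pointwise surjective Maurer–Cartan form with values in a Lie algebra $\mathfrak g$.

We now use contractibility; compare [11] for Riemannian foliations. Since $N$ is connected, $M$ is simply connected and $\pi_1(N)\simeq\pi_2(M)$ is abelian. Over any field, let $i,j$ be the highest degrees in which $M$ and $N$ have homology. The term $H_i(M)\otimes H_j(N)$ survives in Serre's spectral sequence, so $i=j=0$.

Thus $M$ and $N$ are acyclic over every field, and hence over $\mathbb Z$. In particular $N$ is simply connected. The Maurer–Cartan form then integrates to a submersion from $N$ to a Lie group, constant on leaves. As the leaves are dense, $\mathfrak g=0$. So the fibres of $q$ are the leaves themselves. Finally $M$ is acyclic and of positive dimension, so it is not compact.

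*Second step: entropy, as in Baxendale [2].* The map $F_1$ induces a diffeomorphism $\widehat F$ of $M$. The law $\nu=q_*\mu$ is stationary and has a positive density. Let $j=d(\widehat F^{-1}_*\nu)/d\nu$. For a measurable function $\varphi$,
$$\log j(qx)=\log|\det(DF_1(x)|_{\mathcal T/V})|+\varphi(F_1x)-\varphi(x).$$
Since $\int j\,d\nu=1$, the first preliminary remark gives $\deg(\mathcal T/V)=E\int\log j\,d\nu\le0$.

In case of equality, $\widehat F$ preserves $\nu$ almost surely. Then every element of $\Gamma$ induces a map preserving $\nu$, in particular $e^{b_0}$. But $b_0-b$ is bounded, so all orbits of $b_0$ eventually stay in one closed ball $B$. This gives $\nu(q(B))=1$. Since $\nu$ has full support, $M=q(B)$ is compact, a contradiction. $\square$

### 5.3 End of the proof of Theorem 3.3

Suppose that (1) fails. Among the invariant $V\ne\mathcal T$ which maximize $\deg(\mathcal T/V)$, choose one of least rank. For invariant $V'$ we then have
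$$\deg(V/V')<0\ \text{ if }V'\subsetneq V,\qquad\deg(V'/V)\ge0\ \text{ if }V'\supset V. \tag{10}$$
By Lemma 5.2, $V$ is not integrable. The Lie bracket defines a $\Gamma$-equivariant bundle map $V\otimes V\to\mathcal T/V$. Its image $Q$ is nonzero, and has constant rank by transitivity.

By Lemma 5.1 applied to $V$, and by (10), we have $\int\log\|G_n\|\,d\mu<0$ for large $n$. Applying (7) to $H_n\otimes H_n$ gives
$$2n\deg Q\le2\,\mathrm{rank}(Q)\int\log\|G_n\|\,d\mu<0.$$
This contradicts the second part of (10), and proves (1).

From now on $G_n$ refers to $\mathcal E=\mathcal T$. By (1) and Lemma 5.1, there is $c>0$ with
$$\frac1n\log\|G_n(x)\|\longrightarrow-3c\quad\text{for almost every }x. \tag{11}$$
Choose $n_0$ such that the bounded function $\psi=-\frac12\log\|G_{n_0}\|$ has $\mu(\psi)>0$. By (7) for quotients of dimension one, $E\log|DF_{n_0}(x)^{-*}\xi|\ge\psi(x)$ when $|\xi|=1$.

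Consequently $\log|DF_{jn_0}(x)^{-*}\xi|$ is at least $\sum_{i<j}\psi(X_{in_0})$ plus a martingale of variance $O(j)$. The ergodic theorem and the locally uniform convergence to $\mu$ give (2) along multiples of $n_0$. The last fewer than $n_0$ units of time contribute a term bounded in $L^2$. $\square$

## 6 Proof of Theorem 3.1

**Plan of the proof.** Write $\overline P$ for the transition operator of the scheme.

1. Lemma 6.1 shows that $\overline P^pf$ is exponentially close to a constant in $L^2(\pi)$.
2. Lemma 6.2 shows that the chain avoids small unions of small cubes, with exponentially high probability.
3. We combine the two estimates.

### 6.1 First Lemma

For $0\le s\le1$ put $\|f\|_s=\|\pi^{1/2}f\|_{H^s(\mathbb R^d)}$. The corresponding spaces $\mathcal H^s$ form an interpolation scale, and $\|f\|_1^2$ is comparable to $\int(f^2+|\nabla f|^2)\pi$.

**Lemma 6.1** *There are $C,\gamma_0>0$ such that, for small $h$ and Lipschitz $f$,*
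$$\inf_{\ell\in\mathbb R}\|\overline P^pf-\ell\|_0\le Ce^{-\gamma_0ph}\,\mathrm{Lip}(f).$$

The proof adapts the symbol estimate of DeWitt and Dolgopyat [9] to maps which do not preserve volume. It ends with a perturbation argument in the manner of Keller and Liverani [16].

**First step: choice of parameters.** We claim that there are an integer $T$, a number $s\in(0,\frac12)$ and a smooth bounded function $k$ with $\inf k>0$, such that
$$E|DF_T(x)^{-*}\xi|^{-2s}<k(x)\quad(|\xi|=1),\qquad\mathcal L_T(k\pi)\le10^{-4}\pi. \tag{12}$$

Put $\varepsilon=10^{-4}/(2C_0)$, choose $m$ with $e^{-2c_1m}<\varepsilon/2$, and let $s=m/T$. By Lemma 4.1, the variable $|DF_T(x)^{-*}\xi|^{-2s}$ has $L^2$ norm at most a constant $K$, independent of $x$, $\xi$ and large $T$.

By (4) at time $1$, there is a smooth $\psi_1:\mathbb R^d\to[0,1]$, equal to $1$ outside a ball, with $K\mathcal L_1(\psi_1\pi)\le\varepsilon\pi$. Take $k=\varepsilon+K\psi_1$. The second inequality in (12) follows from Lemma 4.2. The first is clear outside the ball. Inside the ball it follows from Theorem 3.3(2) when $T$ is large.

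**Second step: smoothing.** Put $F=F_T^h$ and $P_hf=Ef\circ F$. We show that, for small $h\ge0$,
$$\|P_hf\|_s\le\tfrac12\|f\|_s+C\|f\|_0. \tag{13}$$

Take $R,\mathcal K$ as in (4), and a cutoff $\chi$ equal to $1$ on $B(0,R)$ with $|\nabla\chi|\le1$. Write $P_h=P'+P''$, where $P'f=\chi\,E[f\circ F;F\in\mathcal K]$. By Jensen's inequality, a change of variables and (4), the norm of $P''$ can be made as small as we wish on $\mathcal H^0$ and $\mathcal H^1$. By interpolation we may assume it is at most $\frac14$ on $\mathcal H^s$.

Let $g=\pi^{1/2}f$, and let $\mathcal U_Fv=(v\circ F^{-1})|\det D(F^{-1})|^{1/2}$, a unitary operator on $L^2$. Choose a cutoff $\chi_1$ with values in $[0,1]$, equal to $1$ on $F(\mathrm{supp}\,\chi)$ for all $F\in\mathcal K$. Put $a_F=\chi_1\,(w\cdot k\circ F^{-1})^{1/2}$. For a test function $u$,
$$(\pi^{1/2}P'f,u)=E\big[\big(a_Fg,\ \mathcal U_F(\chi k^{-1/2}u)\big);\ F\in\mathcal K\big]. \tag{14}$$

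The two quadratic forms
$$E\big[\|a_Fg\|_{H^s}^2;\mathcal K\big]\qquad\text{and}\qquad E\big[\|\mathcal U_F(\chi k^{-1/2}u)\|_{H^{-s}}^2;\mathcal K\big]$$
are given by pseudodifferential operators with compactly supported kernels. Their symbols lie in bounded sets, because $\mathcal K$ is compact. Their principal symbols are
$$E[a_F^2;\mathcal K]\,|\xi|^{2s}\qquad\text{and}\qquad\chi^2k^{-1}E\big[|DF^{-*}\xi|^{-2s};\mathcal K\big].$$
By (12), (5) and Lemma 4.1, for small $h$ these are at most $2\cdot10^{-4}|\xi|^{2s}$ and $|\xi|^{-2s}$.

We apply the sharp Gårding inequality [14, Theorem 18.1.14]: an operator of order $2t$ with nonnegative symbol is bounded below by $-C\|\cdot\|^2_{H^{t-1/2}}$. With the Cauchy–Schwarz inequality, it bounds the square of (14) by
$$\big(2\cdot10^{-4}\|g\|_{H^s}^2+C\|g\|_{L^2}^2\big)\big(\|u\|_{H^{-s}}^2+C\|u\|_{H^{-s-1/2}}^2\big).$$
If the Fourier transform of $u$ vanishes on a large fixed ball, the second factor is at most $4\|u\|^2_{H^{-s}}$. So the high frequencies of $\pi^{1/2}P'f$ have $H^s$ norm at most $\frac14\|f\|_s+C\|f\|_0$. The low frequencies have norm at most $C\|P'f\|_0\le C\|f\|_0$. This proves (13).

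**Third step: the gap.** Fix $\varepsilon>0$. By Lemma 4.1(c) and Rellich's theorem, there is a finite set of functions in $C_c^\infty$ with the following property. For every $f$ with $\|f\|_s\le1$, some member $f_1$ satisfies $\|P_h(f-f_1)\|_0\le\varepsilon$ for all small $h\ge0$.

By Lemma 4.2, the powers of $P_0$ and the functional $\mu$ are bounded on $\mathcal H^0$. For $f_1\in C_c^\infty$, dominated convergence gives $P_0^jf_1\to\mu(f_1)$ in $\mathcal H^0$ as $j\to\infty$. It also gives $P_h^jf_1\to P_0^jf_1$ as $h\to0$. Hence
$$\lim_{j\to\infty}\|P_0^j-\mu\|_{\mathcal H^s\to\mathcal H^0}=0,\qquad\lim_{h\to0}\|P_h^j-P_0^j\|_{\mathcal H^s\to\mathcal H^0}=0\quad\text{for each }j.$$
For $f'=f-\mu(f)$, (13) gives
$$\|P_h^jf'\|_s\le2^{-j}\|f'\|_s+C\sum_{i<j}2^{i+1-j}\|P_h^if'\|_0.$$
Choosing $j$ large and then $h$ small makes the right side at most $\frac12\|f\|_s$. So $P_h^j$ has norm at most $\frac12$ on $\mathcal H^s$ modulo constants.

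To treat any number of steps, first apply the leftover steps to $f$. They span a bounded time, and so produce a function within $C\,\mathrm{Lip}(f)$ of a constant in $\mathcal H^1$. $\square$

### 6.2 Second Lemma

Let $[x]_v$ denote the cube containing $x$ in the grid of side $e^{-v}$. We call it a cube of *level* $v$. The constant $c$ is that of (11). The integer $T$ below is unrelated to that of Section 6.1.

**Lemma 6.2** *For every $\varepsilon>0$ there are an integer $T$ and $\theta>0$ with the following property. For small $h$, let $Y_n$ be the chain started at $x$, observed after $n\lfloor T/h\rfloor$ steps. For every union $S$ of cubes of level $cTn$,*
$$P(Y_n\in S)\le e^{\langle x\rangle}\big(e^{\varepsilon Tn}\pi(S)\big)^\theta.$$

We write $\mathrm{Ent}$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. We use Pinsker's inequality, and the entropy inequality
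$$\int\varphi\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^\varphi d\nu'. \tag{15}$$
The averaging over scales is in the spirit of Hochman [13]. The comparison of channels below is related to the entropy proofs of Brascamp–Lieb inequalities [7].

#### 6.2.1 A linear inequality

For a bounded random vector $X$ and an independent standard Gaussian vector $Z$, put
$$\mathcal I(H)=I(X;H^{1/2}X+Z),\qquad J(H)=\tfrac12\log\det H-\mathcal I(H).$$
For any invertible $A$,
$$\mathcal I(A^*A)=\mathrm{Ent}[AX]_0+O(1), \tag{16}$$
with a constant depending only on $d$. Indeed, $I(AX;AX+Z\mid[AX]_0)$ and $\mathrm{Ent}([AX]_0\mid AX+Z)$ are both bounded.

**Lemma 6.3** *The function $J$ is nondecreasing, and $J(e^{2t}H)\le J(H)+dt$ for $t\ge0$. If $H$ is a random form with Karcher mean $G$, then for all $v_0<v_1$*
$$\int_{v_0}^{v_1}EJ(e^{2v}H)\,dv\le\int_{v_0}^{v_1}J(e^{2v}G)\,dv+\tfrac18E\,\mathrm{dist}(G,H)^2.$$

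**Proof.** For $H=\mathrm{diag}(h_i)$, the formula of Guo, Shamai and Verdú [12] reads
$$\partial\mathcal I/\partial h_i=\tfrac12E\,\mathrm{Var}(X_i\mid H^{1/2}X+Z)\in[0,1/(2h_i)].$$
A linear change of $X$ changes $J$ only by a constant. Simultaneous diagonalization therefore gives the first two assertions. For the third we may assume $G=\mathrm{Id}$.

Put $m(t)=e^{2t}E\,\mathrm{Cov}(X\mid e^tX+Z)$, so that $0\le m(t)\le\mathrm{Id}$. Fix a value of $H$ and write it as $\mathrm{diag}(e^{2\lambda_i})$ in an orthonormal basis. Differentiate $\mathcal I$ along the path $t\mapsto\mathrm{diag}(e^{2\min(t,v+\lambda_i)})$. This path lies below $e^{2t}\mathrm{Id}$, and a noisier observation has a larger mean conditional variance. Thus
$$\mathcal I(e^{2v}H)\ge\sum_i\int_{-\infty}^{v+\lambda_i}m_{ii}(t)\,dt,$$
with equality when $H=\mathrm{Id}$. It follows that
$$J(e^{2v}H)-J(e^{2v}\mathrm{Id})\le\sum_i\int_v^{v+\lambda_i}(1-m_{ii}(t))\,dt.$$
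The integral of the right side over $[v_0,v_1]$ is at most
$$\tfrac12\mathrm{tr}(\mathsf M\log H)+\tfrac12\sum_i\lambda_i^2,\qquad\mathsf M=\int_{v_0}^{v_1}(\mathrm{Id}-m).$$
The matrix $\mathsf M$ does not depend on $H$, so the first term has mean zero by (6). $\square$

#### 6.2.2 One block of steps

In this subsection and the next, $T$ is large, $h$ is small in terms of $T$, and **$C$ does not depend on $T$**. Let $\mathsf P$ be the law of $F_T^h$. Let $G^h(x)$ be the Karcher mean of $DF(x)^*DF(x)$ under $\mathsf P$, and put
$$\mathcal B=\{x:\|G^h(x)\|>e^{-2cT}\}.$$
For a bounded random vector $X$, define its entropy defect and an average of it:
$$\mathcal D_v(X)=dv+E\langle X\rangle-\mathrm{Ent}[X]_v,\qquad\overline{\mathcal D}_u(X)=T^{-2}\int_u^{u+T^2}\mathcal D_v(X)\,dv.$$

**Lemma 6.4** *Let $X$ be bounded, let $F$ be a random diffeomorphism, and suppose that $\eta=\mathrm{KL}(\mathrm{law}(X,F)\,\|\,\mathrm{law}(X)\otimes\mathsf P)$ is finite. Then, for $u\ge4T^2$,*
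$$\overline{\mathcal D}_u(FX)\le\overline{\mathcal D}_{u-cT}(X)+C\big(1+T\,P(X\in\mathcal B)+T^2\eta\big).$$

**Proof.** Put $Y=FX$ and $\Xi=1+T^2\eta$, and let $v\in[u,u+T^2]$.

*Distortion.* Let $N(F,x)$ be the least integer $N\ge1$ such that $|DF|$, $|(DF)^{-1}|$ and $|D^2F|$ are at most $e^N$ on $B(x,2\sqrt d)$. By Lemma 4.1 and Sobolev's imbedding, there is $C_1$ with
$$\int e^{N(F,x)}d\mathsf P\le e^{(C_1-1)T}\quad\text{for all }x. \tag{17}$$

Given $F$ and $N=N(F,X)$, each of $[X]_v$ and $[FX]_v$ determines the other up to $Ce^{dN}$ choices. One direction is the Lipschitz bound. For the other, take $e^{-v}$-separated candidates $x$. The images of the disjoint balls $B(x,e^{-v}/2)$ contain the balls $B(Fx,e^{-v-N}/2)$, and comparing volumes bounds their number. This count uses the bounds only on balls of radius $\sqrt d$. Since $\mathrm{Ent}\,N\le C\,EN$, for any joint law of $(X,F)$ we obtain
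$$|\Delta_v(X,F)|\le C\,EN,\qquad\Delta_v(X,F):=\mathrm{Ent}([FX]_v\mid F)-\mathrm{Ent}([X]_v\mid F). \tag{18}$$

*First step: decoupling.* By Pinsker's inequality we can construct $F'$ of law $\mathsf P$, independent of $X$, with $P(F'\ne F)\le\sqrt\eta$. Put $N'=N(F',X)$ and
$$\Omega_1=\{F'\ne F\}\cup\{N'>C_1T\}.$$
By (15) and (17), $E(N-C_1T)^+\le\eta+\log2$. Hence
$$E[N+N';\Omega_1]\le C\,\Xi. \tag{19}$$
Conditioning on the indicator of $\Omega_1$ changes $\Delta_v$ by at most $\log2$. The two pairs coincide outside $\Omega_1$, and (18) applies on $\Omega_1$. So $|\Delta_v(X,F)-\Delta_v(X,F')|\le C\,\Xi$. Since $I(X;F)\le\eta$, we conclude that
$$\mathrm{Ent}([Y]_v\mid F)\ge\mathrm{Ent}([F'X]_v\mid F')-C\,\Xi. \tag{20}$$

*Second step: the information carried by $F$.* For a cube $Q$ of level $v$, put $\varphi(F,Q)=\log(\pi(F^{-1}Q)/\pi(Q))$. By (5) and Lemma 4.2, $\int e^{\varphi(F,Q)}d\mathsf P\le2C_0$. Applying (15) with reference law $\mathsf P\otimes\mathrm{law}[Y]_v$ gives
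$$E\varphi(F,[Y]_v)\le I(F;[Y]_v)+\eta+C.$$
By considering $[Y]_v\cap B(Y,e^{-v-N})$, we see that $\varphi(F,[Y]_v)\ge\langle Y\rangle-\langle X\rangle-CN$ always holds. Outside $\Omega_1$, the preimage of $[Y]_v$ lies in $B(X,\sqrt d\,e^{C_1T-v})$, where $\det DF$ varies by a factor at most $2$. So, outside $\Omega_1$,
$$\varphi(F,[Y]_v)\ge\langle Y\rangle-\langle X\rangle-\log|\det DF'(X)|-C.$$
With (19), these bounds give
$$I(F;[Y]_v)\ge E\langle Y\rangle-E\langle X\rangle-E\log|\det DF'(X)|-C\,\Xi.$$
Adding (20), we get
$$\mathcal D_v(Y)\le dv+E\langle X\rangle+E\log|\det DF'(X)|-\mathrm{Ent}([F'X]_v\mid F')+C\,\Xi. \tag{21}$$

*Third step: linearization.* Let $K=[X]_{u-T^2}$. When $N'\le C_1T$, the pair $(F',[F'X]_v)$ determines $K$ up to boundedly many choices. Otherwise we use the count above, together with $E[N';N'>C_1T]\le C$. This gives $\mathrm{Ent}(K\mid F',[F'X]_v)\le C$, so
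$$\mathrm{Ent}([F'X]_v\mid F')\ge\mathrm{Ent}\,K+\mathrm{Ent}([F'X]_v\mid F',K)-C. \tag{22}$$

Fix a value of $K$ and a point $x\in K$. Let $\mathcal I_K,J_K$ be the functionals of Section 6.2.1 for the conditional law of $X$. Put $H=DF'(x)^*DF'(x)$.

If $N(F',x)\le C_1T$, then $F'$ differs on $K$ from its tangent map at $x$ by at most
$$Ce^{C_1T-2(u-T^2)}\le e^{-v}.$$
By (16), for this $F'$ the entropy of $[F'X]_v$ on $K$ is $\mathcal I_K(e^{2v}H)+O(1)$. For the other maps $F'$, both quantities are within $CN(F',x)$ of the entropy of $[X]_v$ on $K$. By (17), their contribution to the error is bounded.

Now draw $x$ from the conditional law of $X$ given $K$, independently of $F'$. Then $x$ has the law of $X$, and (21) and (22) become
$$\mathcal D_v(Y)\le E\langle X\rangle-\mathrm{Ent}\,K+EJ_K(e^{2v}H)+C\,\Xi.$$

*Fourth step: averaging.* Average over $v\in[u,u+T^2]$ and apply Lemma 6.3 for fixed $K$ and $x$. Since $E\,\mathrm{dist}(G^h(x),H)^2\le CT^2$, we may replace $H$ by $G^h(x)$ at bounded cost. We always have $\|G^h(x)\|\le e^{CT}$, so the monotonicity of $J_K$ gives
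$$J_K(e^{2v}G^h(x))\le J_K(e^{2(v-cT)}\mathrm{Id})+CT\,1_{\mathcal B}(x).$$
Finally, (16) gives, for $v'=v-cT$,
$$EJ_K(e^{2v'}\mathrm{Id})-\mathrm{Ent}\,K\le dv'-\mathrm{Ent}[X]_{v'}+C.\qquad\square$$

#### 6.2.3 Proof of Lemma 6.2

Fix $\varepsilon_1\in(0,1)$. For $T$ large and then $h$ small,
$$P(F_T^h(z)\in\mathcal B)\le\varepsilon_1\quad\text{whenever }|z|\le1/\varepsilon_1. \tag{23}$$
Indeed, by (11), the $\mu$-measure of the open set $O=\{|x|<T,\ \|G_T(x)\|<e^{-5cT/2}\}$ tends to $1$. So $P(F_T(z)\in O)\to1$ uniformly on the ball in (23). By Lemma 4.1 and the continuity of the Karcher mean, $G^h\to G_T$ locally uniformly. Thus $O\cap\mathcal B=\emptyset$ for small $h$. Convergence in law of the flows now gives (23).

Suppose $P(Y_n\in S)=e^{-\Lambda}>0$, and **work under the law conditioned on $Y_n\in S$**. Write $Y_{k+1}=F^{(k+1)}Y_k$, and let $\eta_k$ be the quantity $\eta$ of Lemma 6.4 for the pair $(Y_k,F^{(k+1)})$. The chain rule for relative entropy gives $\sum_{k<n}\eta_k\le\Lambda$.

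By (15) and (3), $E\langle Y_{k+1}\rangle\le\frac12E\langle Y_k\rangle+\eta_k+C$. By Pinsker's inequality and (23), the probability of $Y_{k+1}\in\mathcal B$ is at most $\sqrt{\eta_k}+\varepsilon_1+\varepsilon_1E\langle Y_k\rangle$. Summing over $k$, the expected number of $k<n$ with $Y_k\in\mathcal B$ is at most
$$C\big(\varepsilon_1n+\langle x\rangle+\Lambda/\varepsilon_1\big).$$

Apply Lemma 6.4 successively at the levels $u_k=4T^2+cTk$. Since $\overline{\mathcal D}_{u_0}(Y_0)\le CT^2+\langle x\rangle$, we obtain
$$\overline{\mathcal D}_{u_n}(Y_n)\le C(1+\varepsilon_1T)\,n+C'(\langle x\rangle+\Lambda),$$
where $C'$ depends on $T$ and $\varepsilon_1$.

On the other hand, $\mathcal D_v\le\mathcal D_{v'}+C$ for $0\le v\le v'$. As $Y_n\in S$ almost surely, Jensen's inequality gives $\mathcal D_{cTn}(Y_n)\ge-\log\pi(S)-C$.

Choose $\varepsilon_1$ and then $T$ so that $C(1+\varepsilon_1T)\le\varepsilon T$. After increasing $C'$,
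$$-\log\pi(S)\le\varepsilon Tn+C'(\langle x\rangle+\Lambda).$$
This is the Lemma, with $\theta=1/C'$. $\square$

### 6.3 End of the proof of Theorem 3.1

We return to the original scheme. Let $f$ be $1$-Lipschitz with $f(0)=0$, and put $t=ph$. We prove
$$|Ef(\overline X_p^h(x))-Ef(\overline X_p^h(0))|\le C\langle x\rangle e^{-\gamma t}. \tag{24}$$
If $t$ is bounded, or if $\langle x\rangle>e^{at/2}$, this follows from (3). Assume therefore that $t$ is large and $\langle x\rangle\le e^{at/2}$.

By Lemma 4.1, $\mathrm{Lip}(\overline P^jf)\le Ce^{C_2jh}$ for the truncated scheme. Choose $\kappa\in(0,\frac14]$ with $(C_2+\gamma_0)\kappa\le c/4$. Take $T$ and $\theta$ from Lemma 6.2 for $\varepsilon=\gamma_0\kappa$. Split the $p$ steps as
$$p=p_0+n\lfloor T/h\rfloor+p_2,\qquad n=\lfloor t/(4T)\rfloor,\qquad p_2=\lfloor\kappa p\rfloor.$$
Then $p_0\ge p/2$. By (2), after $p_0$ steps the chain is in the absorbing ball, and from then on it follows the truncated scheme. By (3), from that time on it has uniformly bounded exponential moments.

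Lemma 6.1 gives a constant $\ell$, independent of $x$, such that $g=\overline P^{p_2}f-\ell$ satisfies $\|g\|_0\le Ce^{-\varepsilon t}$. By (3), $|g(y)|\le C\langle y\rangle$. By the choice of $\kappa$, the oscillation of $g$ on a cube of level $cTn$ is at most $Ce^{-\varepsilon t}$.

Let $S$ be the union of the cubes of this level on which $\sup|g|>e^{-\varepsilon t/4}$. Then $|g|\ge\frac12e^{-\varepsilon t/4}$ on $S$, so $\pi(S)\le Ce^{-3\varepsilon t/2}$. By Lemma 6.2, the position $Y$ after $p-p_2$ steps satisfies $P(Y\in S)\le Ce^{-\theta\varepsilon t}$. Hence
$$|Ef(\overline X_p^h(x))-\ell|\le E|g(Y)|\le e^{-\varepsilon t/4}+Ce^{-\theta\varepsilon t/2}.$$
The same bound holds at $x=0$, which proves (24).

The chain is Feller and preserves a compact ball, so it has an invariant law $\overline\mu^h$ supported in that ball. By (3), its exponential moments are bounded uniformly in $h$. Integrating (24) against $\overline\mu^h$ and using Kantorovich duality gives the stated estimate. Convergence from every starting point implies uniqueness. $\square$

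## 7 Proof of Corollary 3.2

Let $f$ be Lipschitz, and put $\tilde f=f-\overline\mu^h(f)$. By Theorem 3.1, the series $v=\sum_{p\ge0}\overline P^p\tilde f$ converges locally uniformly. So $v$ is continuous and $v-\overline Pv=\tilde f$.

By (2), the trajectory stays in a deterministic ball. Hence $Ne_N$ is the sum of a bounded term and a martingale with bounded increments. This proves (1) for Lipschitz $f$, and uniform approximation on that ball extends it to continuous $f$.

Apply (1) to the continuous function $\overline P(v^2)-(\overline Pv)^2$. The martingale central limit theorem then gives the Gaussian limit. Theorem 3.1 and (3) also give
$$|E\tilde f(\overline X_p^h)\tilde f(\overline X_q^h)|\le C\langle x\rangle^2\mathrm{Lip}(f)^2e^{-\gamma|p-q|h}.$$
Summing over $p$ and $q$ completes (2).

For (3), take $\varepsilon<c(d-d')$ and integrate Lemma 6.2 against $\overline\mu^h$. This gives $\overline\mu^h(S)\le C(e^{\varepsilon Tn}\pi(S))^\theta$ for every union $S$ of cubes of level $cTn$. For any $n_0$, a set of dimension less than $d'$ can be covered by cubes of levels $cTn$, $n\ge n_0$, with at most $e^{d'cTn}$ cubes at each level. Its measure is therefore at most
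$$C\sum_{n\ge n_0}e^{-\theta(c(d-d')-\varepsilon)Tn},$$
which tends to $0$ as $n_0\to\infty$. $\square$

## 8 Conclusion

Under (H1)–(H3), admissible schemes with small step are uniquely ergodic, and their rate of convergence is uniform in the step. The lattice obstruction of Section 2.3 has no counterpart in $\mathbb R^d$, because the flow contracts volume transversally to every proper invariant subbundle.

The proof uses compactness, so it gives no explicit value of $h_0$ or $\gamma$. It does not cover unbounded singular increments, and it does not decide whether $\overline\mu^h$ has a density.
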